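\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\err}{err}

\title{A Short Proof of the Optimality of Gaussian Noise\\ for Unbiased Private Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Nikolov and Tang proved that correlated Gaussian noise is nearly
  optimal among unbiased $(\eps,\delta)$-differentially private mean
  estimators, on every bounded domain in $\R^d$, in every $\ell_p$ norm
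  with $p\ge 2$, and in the neighborhood of every dataset. We prove their
  lower bound from the definitions in about a page. The idea is to add a
  small multiple of the identity to the covariance matrix of the
  estimator. The Cauchy--Schwarz inequality then shows that the resulting
  ellipsoid, scaled by the dataset size $n$, contains a translate of the
  domain.

  The argument also weakens the hypothesis
  $\delta \lesssim \min\{1/n,\eps^2/d^2\}$ of their theorem to
  $\delta\lesssim \eps^2/d$. We show that this range is the largest
  possible up to a constant factor, for every $p$.
\end{abstract}

\section{Introduction}

An estimator can always be made accurate on one input by having it guess
the answer for that input. Unbiasedness is the traditional way to exclude
such estimators, and it makes it possible to ask for lower bounds that
hold near every input. This paper concerns a lower bound of this kind for
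differentially private estimation of a high-dimensional mean.

Fix a bounded domain $K\subseteq\R^d$. A dataset is a tuple
$X=(x_1,\ldots,x_n)\in K^n$, with mean $\mu(X):=\frac1n\sum_i x_i$. Two
datasets are \emph{neighbors} if they differ in at most one entry. Random
variables $Y$ and $Y'$ are \emph{$(\eps,\delta)$-indistinguishable} if,
for all measurable sets $T$,
\[
  \Pr[Y\in T]\le e^\eps\Pr[Y'\in T]+\delta
  \quad\text{and}\quad
  \Pr[Y'\in T]\le e^\eps\Pr[Y\in T]+\delta .
\]

\begin{definition}
  A mechanism is a randomized map $\mech$ from $K^n$ to $\R^d$. It is
  $(\eps,\delta)$-differentially private~\cite{DMNS06,DKMMN06} if
  $\mech(X)$ and $\mech(X')$ are $(\eps,\delta)$-indistinguishable
  whenever $X$ and $X'$ are neighbors. It is unbiased if
  $\E[\mech(X)]=\mu(X)$ for all $X\in K^n$. Its $\ell_p$ error on $X$ is
  \[
    \err_p(X):=\left(\E\|\mech(X)-\mu(X)\|_p^2\right)^{1/2}.
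  \]
\end{definition}

One way to obtain an unbiased private mechanism is to enclose $K$ in an
ellipsoid, and to perturb $\mu(X)$ with Gaussian noise of the same shape.
Nikolov and Tang~\cite{NT24} measure the best such ellipsoid as follows.
Here $B_2^d$ is the Euclidean unit ball, and $\tr_q(M)$ is the $\ell_q$
norm of the diagonal of a matrix $M$.

\begin{definition}[\cite{NT24}]
  For $p\in[2,\infty]$, let
  \[
    \Gamma_p(K):=\inf\left\{\sqrt{\tr_{p/2}(AA^T)}\;:\;
      A\in\R^{d\times d},\ u\in\R^d,\ K+u\subseteq AB_2^d\right\}.
  \]
\end{definition}

They show that, for $0<\delta\le e^{-\eps}$, Gaussian noise achieves error
$\Gamma_p(K)/(n\eps)$ up to a factor of
$O(\sqrt{\min\{p,\log(2d)\}\log(1/\delta)})$. Their main theorem is a
nearly matching lower bound against all unbiased private mechanisms. We
give a short proof of it, in the following stronger form.

\begin{theorem}\label{thm:main}
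  Let $p\in[2,\infty]$, $0<\eps\le1$, and $0\le\delta\le\frac{\eps^2}{8d}$.
  If $\mech$ is an unbiased $(\eps,\delta)$-differentially private
  mechanism on a bounded domain $K\subseteq\R^d$, then every $X\in K^n$
  has a neighbor $X'$, possibly $X$ itself, with
  \[
    \err_p(X')\ge\frac{\Gamma_p(K)}{5n\eps}.
  \]
\end{theorem}

Theorem~4 of~\cite{NT24} states this conclusion, with an unspecified
constant, when $\eps\le c$ and $\delta\le\min\{c/n,\,c\eps^2/d^2\}$ for a
small constant $c$. Theorem~\ref{thm:main} needs no relation between
$\delta$ and $n$, and has $d$ in place of $d^2$. It follows from a
trade-off between the error on a dataset and the error on its neighbors.

\begin{theorem}\label{thm:tradeoff}
  Let $p\in[2,\infty]$, $\eps\ge0$, and $0\le\delta\le\frac18$, and put
  $a:=4(e^\eps-1)^2+8\delta$. Let $\mech$ be an unbiased
  $(\eps,\delta)$-differentially private mechanism on a bounded domain
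  $K\subseteq\R^d$. Suppose that $X\in K^n$ and $R\in[0,\infty)$ satisfy
  $\err_p(X)<\infty$, and $\err_p(X')\le R$ for all neighbors $X'\ne X$ of
  $X$. Then
  \[
    \frac{\Gamma_p(K)^2}{n^2}\le a\err_p(X)^2+8\delta d R^2 .
  \]
\end{theorem}

Nikolov and Tang also have a finer form of their theorem, which says that
a mechanism can beat the lower bound on $X$ only by making a very large
error on a neighbor. In Section~\ref{sect:highdim} we recover this
statement too, with the error on the neighbor larger by a factor of
$\sqrt d$. In Section~\ref{sect:tight} we show that the range of $\delta$
in Theorem~\ref{thm:main} is optimal up to a constant.

The only earlier proof that we know of is the one in~\cite{NT24}, which has
three stages. The first is a variance bound in a single direction. It uses
a tail bound on the privacy loss to modify an output distribution, bounds a
$\chi^2$ divergence, and applies the Hammersley--Chapman--Robbins
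inequality. This yields an $\ell_2$ lower bound only if $K$ is wide in
every direction, so the second stage projects away the narrow directions
one at a time, controlling the loss by a triangle inequality for
$\Gamma_2$. The third stage reduces $\ell_p$ to $\ell_2$ by a duality
formula, proved with Sion's minimax theorem. Our proof replaces the first
stage with a direct calculation, and has no need for the other two.

Two of our ingredients come from earlier work. Studying the covariance of a
private mechanism direction by direction goes back at least to
Kasiviswanathan, Rudelson, Smith, and Ullman~\cite{KRSU10}. Edmonds,
Nikolov, and Ullman~\cite{ENU20} used such bounds to enclose the domain in
the covariance ellipsoid of a noise-adding mechanism. We follow this plan,
as does Section~3 of~\cite{NT24}, from which we also take the use of
Jensen's inequality to pass to $\ell_p$ error. Our one-dimensional estimate
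is a variant of a standard comparison between the means of
indistinguishable random variables. Feldman and
Steinke~\cite[Lemma~A.1]{FS17} prove one for bounded variables, and
versions for unbounded variables are common in fingerprinting arguments;
see, e.g., \cite[Section~2.1]{KMR23}. Our contribution is the choice of
ellipsoid that lets these two ingredients be combined directly.

\paragraph{Techniques.}
Let $\Sigma$ be the covariance matrix of $\mech(X)$. When $\delta>0$, the
ellipsoid defined by $\Sigma$ need not contain any scaled copy of $K$, since
even $\Sigma=0$ is possible. Privacy only says that the shift of the mean
from $X$ to a neighbor, in a given direction, is at most about
$\eps+\sqrt\delta$ standard deviations of $\mech(X)$, plus $\sqrt\delta$
standard deviations of the output on the neighbor. The second term varies
with the neighbor, but its coefficient is so small that we can afford to
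bound the covariance matrices of all the neighbors by one multiple of the
identity. Adding the two contributions gives a single ellipsoid that works
for all of $K$ and for any $p$.

\paragraph{Notation.}
We write $t_+:=\max\{t,0\}$, $B_p^d$ for the unit ball of the $\ell_p$ norm
on $\R^d$, and $\sqrt M$ for the positive semidefinite square root of $M$.
We use the convention $1/\infty=0$. Apart from the Cauchy--Schwarz and
Jensen inequalities, we need only the norm comparison
$\|z\|_2^2\le d^{1-2/p}\|z\|_p^2$, valid for $z\in\R^d$ and $p\ge2$.

\section{Lower Bound for Unbiased Mechanisms}

We first compare the means of two real random variables, and then apply the
comparison to the one-dimensional marginals of a mechanism.

\subsection{One-dimensional Bound}

\begin{lemma}\label{lm:1d}
  Let $\eps$, $\delta$, and $a$ be as in Theorem~\ref{thm:tradeoff}. If $Y$
  and $Y'$ are $(\eps,\delta)$-indistinguishable real random variables with
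  finite variances, then
  \[
    (\E[Y']-\E[Y])^2\le a\var[Y]+8\delta\var[Y'] .
  \]
\end{lemma}
\begin{proof}
  Shift both variables so that $\E[Y]=0$, and let $m:=\E[Y']$. Let $f$ and
  $g$ be the densities of $Y$ and $Y'$ with respect to the sum of their
  laws; all integrals below are against this measure. The function
  $s:=(f-e^\eps g)_++(g-e^\eps f)_+$ satisfies
  \[
    \int s\le2\delta,\qquad 0\le s\le f+g,\qquad |g-f|\le(e^\eps-1)f+s .
  \]
  The first bound is indistinguishability applied to the sets
  $\{f>e^\eps g\}$ and $\{g>e^\eps f\}$. The second is immediate, and the
  third follows from $\max\{f,g\}\le e^\eps\min\{f,g\}+s$ on subtracting
  $\min\{f,g\}$. Hence, by Cauchy--Schwarz,
  \[
    |m|=\left|\int y\,(g-f)\right|
    \le(e^\eps-1)\int|y|f+\int|y|s
    \le(e^\eps-1)\sqrt{\int y^2f}+\sqrt{2\delta\int y^2(f+g)} .
  \]
  Squaring gives
  $m^2\le2(e^\eps-1)^2\var[Y]+4\delta(\var[Y]+\var[Y']+m^2)$. Since
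  $4\delta m^2\le m^2/2$, the lemma follows by rearranging.
\end{proof}

\subsection{High-dimensional Bound for All $p\ge2$}\label{sect:highdim}

We can now write down an ellipsoid that contains a translate of $K$.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
  Let $Z:=\mech(X)-\mu(X)$ and $\Sigma:=\E[ZZ^T]$, and define
  \[
    M:=a\Sigma+8\delta d^{1-2/p}R^2I .
  \]
  We claim that $K-x_1\subseteq n\sqrt M B_2^d$. Take any $x\in K$ other
  than $x_1$, and let $X':=(x,x_2,\ldots,x_n)$. By unbiasedness, the means
  of $\mech(X')$ and $\mech(X)$ differ by $v:=(x-x_1)/n$. For every
  $\theta\in\R^d$,
  \[
    \var[\ip{\theta}{\mech(X')}]
    \le\|\theta\|_2^2\ \E\|\mech(X')-\mu(X')\|_2^2
    \le d^{1-2/p}R^2\|\theta\|_2^2 .
  \]
  Lemma~\ref{lm:1d}, applied to $\ip{\theta}{\mech(X)}$ and
  $\ip{\theta}{\mech(X')}$, therefore gives
  \begin{equation}\label{eq:quad}
    \ip{\theta}{v}^2\le\theta^TM\theta\qquad\text{for all }\theta\in\R^d .
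  \end{equation}
  This says that $v\in\sqrt MB_2^d$. Indeed, \eqref{eq:quad} shows that $v$
  is orthogonal to the kernel of $M$, so $v=Mw$ for some $w$. Taking
  $\theta=w$ gives $(w^TMw)^2\le w^TMw$, so $\|\sqrt Mw\|_2\le1$. The claim
  is proved.

  The diagonal of $\Sigma$ is the expectation of $(Z_1^2,\ldots,Z_d^2)$, a
  vector whose $\ell_{p/2}$ norm is $\|Z\|_p^2$. By Jensen's inequality,
  $\tr_{p/2}(\Sigma)\le\err_p(X)^2$. Also $\tr_{p/2}(I)=d^{2/p}$, so the
  claim and the triangle inequality in $\ell_{p/2}$ yield
  \[
    \frac{\Gamma_p(K)^2}{n^2}\le\tr_{p/2}(M)\le a\err_p(X)^2+8\delta dR^2 .
    \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Suppose that $X$ and all of its neighbors have error less than
  $R:=\Gamma_p(K)/(5n\eps)$; in particular, $R>0$. We have
  $e^\eps-1\le2\eps$ and $8\delta d\le\eps^2$, so $\delta\le\frac18$ and
  $a\le17\eps^2$. Theorem~\ref{thm:tradeoff} then gives
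  $25\eps^2R^2\le18\eps^2R^2$, a contradiction.
\end{proof}

The same reasoning gives the finer statement mentioned in the Introduction.
For $0<\delta\le\frac18$ and $\Gamma_p(K)>0$, Theorem~\ref{thm:tradeoff}
shows that every $X$ satisfies
\begin{equation}\label{eq:dichotomy}
  \err_p(X)\ge\frac{\Gamma_p(K)}{2n\sqrt a}
  \qquad\text{or}\qquad
  \err_p(X')\ge\frac{\Gamma_p(K)}{4n\sqrt{\delta d}}
  \ \text{ for some neighbor }X'\ne X .
\end{equation}
Section~5.3 of~\cite{NT24} proves this, up to constants, with
$\widehat\eps$ in place of $\sqrt a$ and $d\sqrt{\delta'}$ in place of
$\sqrt{\delta d}$, under the assumption $\delta'\le c/n$, where
\[
  \delta':=\frac{2\delta}{1-e^{-\eps}},\qquad
  \widehat\eps:=2\sinh\left(\eps-\tfrac12\ln(1-\delta')\right).
\]
Here $\delta\le\delta'$. Moreover, $\widehat\eps\ge e^\eps-1$ and
$\widehat\eps\ge2\eps+\delta'\ge2\eps+2\delta/\eps\ge4\sqrt\delta$, so
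$a\le5\widehat\eps^{\,2}$. Thus \eqref{eq:dichotomy} implies their
statement.

\section{Tightness of the Condition on $\delta$}\label{sect:tight}

It may seem wasteful to bound the covariance matrices of the neighbors by a
multiple of the identity. The next theorem shows that, for general $K$, the
resulting factor $d$ is necessary. The mechanism is the one used in
Section~5.4 of~\cite{NT24} to achieve zero error on a single dataset; we
compute its error on the neighbors when the domain is an $\ell_p$ ball.

\begin{theorem}\label{thm:tight}
  Let $p\in[2,\infty]$, $0<\delta\le1$, $K:=B_p^d$, and $X\in K^n$. There
  is an unbiased $(0,\delta)$-differentially private mechanism on $K$ such
  that $\err_p(X)=0$ and, for every neighbor $X'$ of $X$,
  \[
    \err_p(X')\le\frac{2\,\Gamma_p(K)}{n\sqrt{\delta d}} .
  \]
\end{theorem}
\begin{proof}
  On an arbitrary input $X'\in K^n$, let $v:=\mu(X')-\mu(X)$. Output
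  $\mu(X)+v/\delta$ with probability $\delta$, and $\mu(X)$ otherwise. The
  expected output is $\mu(X')$. Runs on two inputs that share the coin flip
  agree with probability at least $1-\delta$, which gives privacy. Finally,
  $\err_p(X')^2=\frac{1-\delta}{\delta}\|v\|_p^2$. This is zero for $X'=X$,
  and at most $4/(\delta n^2)$ for a neighbor of $X$.

  It remains to show that $\Gamma_p(K)\ge\sqrt d$. Suppose that
  $K+u\subseteq AB_2^d$, and let $\theta\in\{-1,1\}^d$. Both of the points
  $\pm d^{-1/p}\theta$ lie in $K$, so
  \[
    \|A^T\theta\|_2\ge\max_{\pm}\left|\ip{\theta}{u\pm d^{-1/p}\theta}\right|
    \ge d^{1-1/p}.
  \]
  Squaring and averaging over $\theta$, we get
  $d^{2-2/p}\le\tr(AA^T)\le d^{1-2/p}\tr_{p/2}(AA^T)$. Hence
  $\tr_{p/2}(AA^T)\ge d$, as required.
\end{proof}

This mechanism is $(\eps,\delta)$-differentially private for every
$\eps\ge0$. The conclusion of Theorem~\ref{thm:main} therefore fails once
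$\delta>100\eps^2/d$, and no other constant can take the place of $5$ when
$\delta d/\eps^2$ is unbounded.

\newcommand{\etalchar}[1]{$^{#1}$}
\end{document}
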